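# A RIGIDITY THEOREM FOR METROPOLIS–HASTINGS KERNELS WITH GAUSSIAN PROPOSALS IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Consider a Metropolis–Hastings kernel on an infinite-dimensional separable Fréchet space whose candidate is a measurable function of the current state plus a fixed Gaussian noise of full support. This paper shows that if the kernel is reversible and has a spectral gap, and its target is not a point mass, then the target is absolutely continuous with respect to a sum of two Gaussian measures. No smoothness or moment conditions are imposed. In particular, no such kernel has a spectral gap for a posterior dominated by a prior with independent, identically distributed non-Gaussian coefficients. The proof rests on an infinite-dimensional form of the characterization of the normal law by its conditionals. The conclusion fails for mixtures of three such proposals.

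**1. Introduction.** A Metropolis–Hastings sampler for a distribution $\pi$ on a space $E$ draws a candidate $y$ from a kernel $Q(x,dy)$ and moves there with probability $\alpha(x,y)$. Its transition kernel is

$$P(x,dy)=Q(x,dy)\alpha(x,y)+\delta_x(dy)\int(1-\alpha(x,u))Q(x,du).\tag{1}$$

Tierney (1998) showed that detailed balance forces $\alpha$ to vanish wherever $\pi(dx)Q(x,dy)$ and its transpose are mutually singular. In infinite dimensions this is a severe restriction. The most common proposals have the form

$$y=m(x)+\xi,\tag{2}$$

where $\xi$ has a fixed Gaussian law. If $\pi$ has a density with respect to a Gaussian measure, then $m$ and $\xi$ can be chosen to avoid the singularity [Beskos, Roberts, Stuart and Voss (2008), Cotter, Roberts, Stuart and White (2013)]. Under further conditions the kernel has a *spectral gap*: for some $C<\infty$ and all $f\in L^2(\pi)$,

$$\operatorname{Var}_\pi f\le C\iint (f(x)-f(y))^2\,\pi(dx)P(x,dy)\tag{3}$$

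[Hairer, Stuart and Vollmer (2014), Rudolf and Sprungk (2018); see also Kim and Rao (2026)]. For a reversible kernel, (3) says that the sample path averages of every square integrable function have finite asymptotic variance [Roberts and Rosenthal (2008)].

For other targets, samplers have been built from non-Gaussian proposals or nonlinear changes of variable [Vollmer (2015), Chen, Dunlop, Papaspiliopoulos and Stuart (2018), Hosseini and Johndrow (2023)]. The negative results known to me concern particular choices of $m$, such as random walk and Langevin proposals [Roberts and Rosenthal (1998), Hairer, Stuart and Vollmer (2014)]. They leave open whether a better $m$, perhaps a very irregular one, and a better noise covariance would do.

This paper has two aims. The first is to show that a Gaussian reference measure is necessary. If a reversible kernel with proposal (2), with noise of full support, has a spectral gap and $\pi$ is not a point mass, then $\pi$ is absolutely continuous with respect to a sum of two Gaussian measures. The second Gaussian is needed only if every accepted move crosses between two fixed halves of the space. This is Theorem 8, and Sections 2 and 3 prepare its proof. The second aim is to show by examples that the conclusion needs the gap, reversibility, a fixed noise law and a single proposal rather than a mixture.

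The standard facts on Gaussian measures used below can be found in Bogachev (1998).

**2. Nearly normal conditionals.** Bhattacharyya (1943) showed that a bivariate density whose conditionals are normal with constant variances is itself normal. This section proves a local, approximate version with constants that do not depend on the dimension.

All objects in this section depend on a suppressed index tending to infinity, and the dimension $d$ may vary with it. The symbols $o_P(1)$ and $O_P(1)$ refer to this limit and to the Euclidean norm. A relation holds *on* an event if it holds after multiplication by the indicator of the event. The operator and Hilbert–Schmidt norms are written $\|\cdot\|$ and $\|\cdot\|_2$. The letters $z,\xi,s,t,g$ denote standard normal vectors in $\mathbb R^d$.

By the Cauchy–Schwarz inequality,

$$\Pr(\xi+h\in D)\le e^{|h|^2/2}\Pr(\xi\in D)^{1/2}.\tag{4}$$

Thus an $o_P(1)$ statement survives a shift of $\xi$ by a vector that is $O_P(1)$, provided the shift and the other variables in the statement are independent of $\xi$.

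For a Borel map $F:\mathbb R^d\to\mathbb R^d$ and a matrix $A$, let

$$e(F,A)=\inf_a\mathbb E_z\min\{1,|F(z)-Az-a|\}.$$

For random $F$ and $A$, write $F\approx A$ if $e(F,A)=o_P(1)$. Let $\hat A(F)$ be the first rational matrix, in a fixed enumeration, that minimizes $e(F,\cdot)$ up to a prescribed error tending to zero. The Paley–Zygmund inequality gives $\Pr(|Az+a|^2\ge\|A\|_2^2/2)\ge1/12$, and hence

$$\min\{1,\|A-A'\|_2\}\le17\,(e(F,A)+e(F,A')).\tag{5}$$

The first lemma is a Gaussian analogue of the linearity test of Blum, Luby and Rubinfeld (1993). For independent $s,t,t'$, put $\xi_{1,2}=(s\pm t)/\sqrt2$ and $\xi_{3,4}=(s\pm t')/\sqrt2$.

LEMMA 1. *Let $F$ be a random map independent of $(s,t,t')$. Suppose that $F(\xi_1)-F(\xi_2)=O_P(1)$ and*

$$F(\xi_1)+F(\xi_2)-F(\xi_3)-F(\xi_4)=o_P(1).$$

*Then $F\approx\hat A(F)$ and $\|\hat A(F)\|_2=O_P(1)$.*

PROOF. The second assertion follows from the first and the Paley–Zygmund bound. For the first, condition on $F$ and subtract a constant. It is then enough to treat nonrandom maps with $\Pr(|F(z)|>K_0)\le1/100$ for some fixed $K_0>0$.

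Let $p(K)=\limsup\Pr(|F(z)|>K)$. The vector $\xi_1$ has correlation $0$ with $\xi_2$ and correlation $1/2$ with $\xi_3$ and $\xi_4$. By Gaussian hypercontractivity, $\Pr(\xi_1\in D,\xi_i\in D)\le\Pr(z\in D)^{4/3}$ for $i\ne1$. If $|F(\xi_1)|>4K$ and the second difference has norm at most $K$, then $|F(\xi_i)|>K$ for some $i\neq1$. Thus $p(4K)\le3p(K)^{4/3}$, so that $27p(4^iK_0)\le0.27^{(4/3)^i}$. In particular $K^2p(K)\to0$ as $K\to\infty$.

Let $\tilde F=F1_{\{|F|\le K\}}$. The mean square of its second difference has upper limit at most $64K^2p(K)$. A Hermite component of degree $k\ge1$ contributes its squared norm times $4-8\cdot2^{-k}$ to this mean square, and this factor is at least $2$ for $k\ge2$. Approximating $\tilde F$ by its affine part gives

$$\limsup\,\inf_Ae(F,A)\le p(K)+(32K^2p(K))^{1/2}.$$

Now let $K\to\infty$. □

The next lemma transfers approximate linearity from one conditional mean to the other, and improves it in the process.

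LEMMA 2. *Let the maps $F,G$, the real functions $f_1,f_2$, the matrix $A$ and the vector $a$ be measurable with respect to a sigma algebra $\mathscr G$, with $\|A\|=O_P(1)$. Let $\mathscr G,z,\xi$ be independent, put $u=F(z)+\xi$, and suppose that*

$$\langle u,F(z)\rangle-\langle G(u),z\rangle+f_1(u)+f_2(z)=o_P(1).\tag{6}$$

*Let $N=F(z)-Az-a$, and let $C$ be an event determined by $\mathscr G$ and $z$ on which $|N|\le1$. Then on $C$*

$$G(F(z)+\cdot)\approx B^T$$

*for a matrix $B$ determined by $\mathscr G$ and $z$, with $\|B\|=O_P(1)$. If $N=o_P(1)$ on $C$, then $B=A$ may be used.*

PROOF. Put $u_i=F(z)+\xi_i$ and $\bar u=F(z)+s/\sqrt2$. The four $u_i$ are measurable with respect to $\mathscr H=\sigma(\mathscr G,\bar u,t,t')$.

Let $\Delta$ and $c$ be $\mathscr H$-measurable. If $\bar u$ were replaced by $Az+a+s/\sqrt2$, then given $\mathscr H$ the vector $z$ would be normal with covariance $(I+2A^TA)^{-1}$. The event

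$$\{\|A\|\le K,\ |\langle\Delta,z\rangle+c|<\delta|\Delta|\}$$

would then have probability at most $\delta(1+2K^2)^{1/2}$. The true $\bar u$ is obtained by shifting $s$ by $\sqrt2N$. So (4) shows that on $C$

$$|\Delta|\le O_P(1)\,|\langle\Delta,z\rangle+c|.\tag{7}$$

Let $H(\xi)=G(F(z)+\xi)-A^T\xi$. Subtracting (6) for $u_2$ from (6) for $u_1$ gives

$$\langle H(\xi_1)-H(\xi_2),z\rangle+c=\sqrt2\langle t,N\rangle+o_P(1),$$

where $c$ and $H(\xi_1)-H(\xi_2)$ are $\mathscr H$-measurable. By (7), $H(\xi_1)-H(\xi_2)$ is $O_P(1)$ on $C$. It is $o_P(1)$ there if $N$ is, which proves the last assertion.

Next add the four versions of (6) with signs $+,+,-,-$. Since $u_1+u_2=u_3+u_4$, the terms in $F$ and $f_2$ cancel. By (7) the second difference of $H$ is $o_P(1)$ on $C$. Apply Lemma 1 to $1_CH$. □

PROPOSITION 3. *For each $\delta>0$ there are $L<\infty$ and $\varepsilon>0$ such that the following holds in every dimension. Let $m,M$ be Borel maps and $\pi_1,\pi_2$ probability densities on $\mathbb R^d$. Let $\mu$ be the law of $(X,Y)$ when $X\sim\pi_1$ and $Y\mid X\sim N(m(X),I)$. Let $\nu$ be its law when $Y\sim\pi_2$ and $X\mid Y\sim N(M(Y),I)$. If $\|\mu-\nu\|_{TV}\le\varepsilon$, then with $\mu$-probability at least $1-\delta$ there is a matrix $A$ with*

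$$\|A\|\le L,\qquad e(M(m(X)+\cdot),A)<\delta,\qquad e(m(M(Y)+\cdot),A^T)<\delta.$$

PROOF. Take any sequence of such pairs with $\|\mu-\nu\|_{TV}\to0$, and write $F_x=M(m(x)+\cdot)$. It suffices to find a random $A$ with $\|A\|=O_P(1)$, $F_X\approx A$ and $m(M(Y)+\cdot)\approx A^T$.

Where both densities are positive, $\log(d\nu/d\mu)$ has the form

$$\ell(x,y)=\langle x,M(y)\rangle-\langle m(x),y\rangle+f_1(x)+f_2(y).\tag{8}$$

Extend $f_1$ and $f_2$ by zero. Then $\ell=o_P(1)$ under either law. Lemma 2 becomes applicable once $M$ has been scaled down by a large enough power of two, depending on $X$. The idea is to show that this power can always be reduced.

*Resampling.* Under both laws adjoin an independent $g$ and the observations

$$W_i=(4^i-1)X+\beta(4^i-1),\qquad i\ge0,$$

where $\beta$ is an independent Brownian motion. This is a form of stochastic localization [Eldan (2013)]. Call $(X,Y,W,g)$ a *state*, and let $\mathscr F_i=\sigma(Y,g,W_0,\dots,W_i)$. Under $\nu$, given $\mathscr F_i$, the vector $X$ is normal with covariance $4^{-i}I$ and mean $c_i(Y)$, where

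$$c_i(y)=4^{-i}(M(y)+W_i).$$

To *resample at level $i$* is to replace $X$ by $c_i(Y)+2^{-i}\xi$, with a fresh $\xi$, and to redraw $W_{i+1},W_{i+2},\dots$ from their conditional law. Write $G_{i,y}(\xi)=m(c_i(y)+2^{-i}\xi)$.

Call a random state *admissible* if every sequence of events with $\nu$-probability tending to zero also has probability tending to zero for this state. Then $\ell=o_P(1)$ at every admissible state. Two operations preserve admissibility. The first is replacing $Y$ by $m(X)+z$ with a fresh $z$, since this preserves $\mu$. The second is resampling at an arbitrary random level. Indeed, the conditional probability of an event $D$ after resampling is at most $\sup_i\nu(D\mid\mathscr F_i)$, evaluated at the old state, and Doob's inequality gives

$$\nu\Big(\sup_i\nu(D\mid\mathscr F_i)>\nu(D)^{1/2}\Big)\le\nu(D)^{1/2}.\tag{9}$$

*Three transfers.* Fix $L\ge24$. Let $J(x)$ be the least $i\ge0$ for which there are $A,a$ with

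$$\|A\|<L,\qquad \Pr(|2^{-i}F_x(z)-Az-a|<1)>1/2.\tag{10}$$

It is finite, and $A,a$ may be taken rational and measurable in $x$. Let the state have law $\mu$ and put $j=J(X)$. Let $C$ be the event inside (10), with $x=X$, $i=j$ and $z=Y-m(X)$. Thus $\Pr(C\mid X)>1/2$. With fresh $\xi$ and $z_1$, set

$$X_1=c_j(Y)+2^{-j}\xi,\qquad Y_1=m(X_1)+z_1.$$

There is a matrix $B$ determined by $(X,Y,W)$, with $\|B\|=O_P(1)$, such that on $C$

$$G_{j,Y}\approx B^T,\qquad 2^{-j}F_{X_1}\approx B,\qquad G_{j,Y_1}\approx B^T.\tag{11}$$

For the first relation use Lemma 2 with $\mathscr G=\sigma(X,W)$, $F=2^{-j}(F_X+W_j)$, $G(u)=m(2^{-j}u)$ and $u=2^jX_1$. Condition (6) is the statement $\ell(X_1,Y)=o_P(1)$. For the second use the last part of Lemma 2, with $\xi$ in the role of $z$ and with $F=G_{j,Y}$, $G=2^{-j}M$ and $u=Y_1$. Now (6) is the statement $-\ell(X_1,Y_1)=o_P(1)$. For the third repeat the first application, with $(X_1,Y_1)$ in place of $(X,Y)$ and with $A=B$. In the last two applications $\mathscr G$ contains all variables drawn earlier. All the states involved are admissible.

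*A bound on $B$.* Let $D=C\cap\{\|B\|\ge L/2\}$. We show that

$$\limsup\Pr(D)\le\theta(L),\tag{12}$$

where $\theta$ is a universal function with $\theta(L)\to0$ as $L\to\infty$.

For an integer $r\ge0$ and a matrix $B'$, let $k_r(B')$ be the unit vector along $(B'^TB'-4^rI)_+g$, or zero if this vector vanishes. Put $v_{i,r}(y)=k_r(\hat A(G_{i,y})^T)$.

On $D$, choose $r$ with $2^{r+1}\le\|B\|<2^{r+2}$, and let $k=k_r(B)$ and $v=v_{j,r}$. Then $|Bk|\ge2^r$. The positive part of a symmetric matrix is a contraction for $\|\cdot\|_2$. Moreover, $(B^TB-4^rI)_+$ has an eigenvalue at least one, and $g$ is independent of the matrices involved. So (5) and (11) give

$$v(Y_1)=k+o_P(1)\quad\text{on }D.\tag{13}$$

Let $h=Bk/|Bk|$ on $D$ and $h=0$ elsewhere, and put $X_2=X_1+2^{-j}h$. By (4) and (11), on $D$,

$$m(X_2)-m(X_1)=B^Th+o_P(1),\qquad 2^{-j}F_{X_2}\approx B.\tag{14}$$

On $D$, outside an event of vanishing probability, both $J(X_1)$ and $J(X_2)$ lie in $[j-2,j+r+2]$. The upper bound follows from $2^{-r-2}\|B\|<1$. For the lower bound, suppose (10) holds at a level $i<j$ with matrix $A'$. Then an affine map with linear part $B-2^{i-j}A'$ has norm less than $2$ with Gaussian probability at least $1/3$. This forces $\|B-2^{i-j}A'\|\le6$. Hence $L/2\le2^{i-j}L+6$, and so $i\ge j-2$.

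For any state, and fresh $z_1,z_2$, define

$$\Theta=\sup_{i,r',w}\frac{|\langle w,Y-m(X)\rangle|}{(1+|i-J(X)|)(1+r')}.$$

Here $i,r'\ge0$, and $w$ is either $v_{i,r'}(m(X)+z_1)$ or the unit vector (or zero) along

$$v_{i,r'}(m(X)+z_2)-v_{i,r'}(m(X)+z_1).$$

Under $\mu$ the vector $Y-m(X)$ is standard normal and independent of $X$ and all the $w$. Summing over the indices gives $\mathbb E\Theta^2\le8$.

Let $\Theta_1$ be the value of $\Theta$ at the resampled state with first component $X_1$. Let $\Theta_2$ be its value at the state with first component $X_2$, with the roles of $z_1$ and $z_2$ exchanged. By (9), and by (4) with $|h|\le1$, the quantity $\limsup\Pr(\Theta_1+\Theta_2>K)$ is bounded by a universal function of $K$ that tends to zero.

Relation (13) also holds with $m(X_1)+z_2$ in place of $Y_1$. The second choice of $w$ therefore gives, on $D$,

$$\langle v(m(X_1)+z_2)-v(Y_1),\,Y-m(X_1)\rangle=o_P(1).$$

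By (4) and (14), both of these statements remain true when $m(X_1)+z_2$ is replaced by $Y_2=m(X_2)+z_2$. Hence on $D$

$$\langle v(Y_1),Y-m(X_1)\rangle-\langle v(Y_2),Y-m(X_2)\rangle=\langle k,B^Th\rangle+o_P(1).$$

Since $\langle k,B^Th\rangle=|Bk|\ge2^r$, it follows that

$$2^r\le(\Theta_1+\Theta_2)(r+3)^2+o_P(1)\quad\text{on }D.$$

As $2^r>L/8$ on $D$, this proves (12).

*The level is zero.* Fix $0<\eta<1/4$. Call $x$ *good at level $i$* if $e(2^{-i}F_x,A)<\eta$ for some $A$ with $\|A\|<L/2$. Such a point is good at all higher levels. If $i\ge1$, it also satisfies (10) at level $i-1$. So a point that is good at level $J(x)$ has $J(x)=0$.

Let $q_i=\nu(X\text{ is good at level }i\mid\mathscr F_i)$. The second relation in (11) shows that $q_j=1-o_P(1)$ on $C\setminus D$. For $\eta'>0$ let $\tau=\min\{i:q_i\ge1-\eta'\}$. This is a stopping time, so

$$\nu(\tau<\infty,\ X\text{ is not good at level }\tau)\le\eta'.$$

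Thus on $C\setminus D$, apart from probability $\eta'+o(1)$, the point $X$ is good at a level $\tau\le J(X)$, and hence at level zero. Since $\eta'$ is arbitrary and $\Pr(C\mid X)>1/2$,

$$\limsup\Pr(X\text{ is not good at level }0)\le2\theta(L).$$

This holds for all $L$ and $\eta$. Together with (5), it shows that $A=\hat A(F_X)$ satisfies $F_X\approx A$ and $\|A\|=O_P(1)$. The last part of Lemma 2, applied at level zero, gives $G_{0,Y}\approx A^T$. □

**3. Normal conditionals in infinite dimensions.** Let $\gamma_a$ be the product of the laws $N(a_i,1)$ on $\mathbb R^\infty$, and let $\gamma=\gamma_0$. Write $a\equiv b$ if $a-b\in\ell^2$. By the Cameron–Martin theorem, $\gamma_a$ and $\gamma_b$ are equivalent if $a\equiv b$ and mutually singular otherwise. A matrix is called bounded if it is bounded on $\ell^2$. For such a matrix, the series defining the coordinates of $Az$ converge for $\gamma$-almost all $z$.

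Throughout this section $(X,Y)$ is a pair of random sequences such that, for some Borel maps $m$ and $M$, almost surely

$$\mathcal L(Y\mid X)\ll\gamma_{m(X)},\qquad\mathcal L(X\mid Y)\ll\gamma_{M(Y)}.\tag{15}$$

Put $Z=Y-m(X)$ and $\Xi=X-M(Y)$. The law of $(X,Z)$ has a density with respect to $\mathcal L(X)\otimes\gamma$. This density can be approximated in $L^1$ by functions of $X$ and finitely many coordinates of $Z$. Hence there are numbers $\varepsilon_n\to0$ with the following property. For every $S\subset(n,\infty)$, replacing $Z_S$ by independent standard normal variables changes the law of $(X,Z)$ by at most $\varepsilon_n$ in total variation. The same holds for $(Y,\Xi)$.

LEMMA 4. *Under* (15) *there are measurable bounded matrices $A(X),B(Y)$ and sequences $a(X),b(Y)$ such that almost surely*

$$M(Y)\equiv A(X)Z+a(X),\qquad m(X)\equiv B(Y)^T\Xi+b(Y),\qquad\|A(X)-B(Y)\|_2<\infty.$$

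PROOF. Fix $0<\delta<1/100$ and take $L$ from Proposition 3. For a finite block $S=(n,n']$ define

$$F^S(z)=M_S(Y_{S^c},m_S(X)+z),\qquad G^S(\xi)=m_S(X_{S^c},M_S(Y)+\xi).$$

Given the coordinates of $X$ and $Y$ outside $S$, the pair $(X_S,Y_S)$ has a density. Its law is on average within $\varepsilon_n$ of each of the two laws of Proposition 3 formed from its marginals. So if $n$ is large, then for every $n'$, with probability at least $1-2\delta$, there is a matrix $A^S$ with

$$\|A^S\|\le L,\qquad e(F^S,A^S)<\delta,\qquad e(G^S,(A^S)^T)<\delta.\tag{16}$$

Take $n$ so large that $2\varepsilon_n<\delta$ and this bound still holds when $Z_{>n}$ is replaced by an independent normal sequence $w$.

Let $F(z)=M_{>n}(Y_{\le n},m_{>n}(X)+z)$, a map determined by $(X,Y_{\le n})$. By Markov's inequality and Fatou's lemma, with probability at least $1-4\delta$ the following holds for infinitely many $n'$: the section $z_S\mapsto F_S(z_S,w_{>n'})$ satisfies the first two conditions in (16) for a set of $w$ of measure at least $1/2$. Fix such an $F$.

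As $n'\to\infty$, each coordinate of $F(z_S,w_{>n'})$ converges to that of $F(z)$ in probability, jointly in $(z,w)$. We may therefore choose a sequence of sections that satisfy the two conditions and converge to $F$ coordinatewise in probability. Extend their affine approximations $A^Sz+a^S$ by zeros. Each coordinate of $a^S$ is bounded, by tightness. Along a subsequence, $A^S\to A$ and $a^S\to a$ entrywise, with $\|A\|\le L$. Along a further subsequence the Gaussian pair $(z,(A^S-A)z)$ converges in law to $(z,V)$, with $V$ independent of $z$. This convergence is joint with $F(z)$, since $F$ can be approximated in probability by continuous maps. Passing to the limit in finitely many coordinates at a time gives

$$\mathbb E\min\{1,|F(z)-Az-a-V|\}\le\delta.$$

Fixing a suitable value of $V$ shows that $F$ agrees modulo $\ell^2$ with an affine map on a set of measure at least $1-\delta$.

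Call $\Lambda(z)=Az+a$ a *bounded affine map* if $A$ is bounded. Choices of such maps can be made measurably, outside a null set, by the Jankov–von Neumann selection theorem [Kechris (1995)]. We have shown that

$$M(Y)\equiv\Lambda_{X,Y_{\le n}}(Z)$$

with probability at least $1-6\delta$, for a bounded affine map that uses only $Z_{>n}$.

To remove the dependence on $Y_{\le n}$, let $Y'$ be a conditionally independent copy of $Y$ given $(X,Z_{>n})$. Given $(X,Y)$, the vector $Y'_{\le n}$ has a Lebesgue density. Hence

$$\mathcal L(X\mid Y,Y')\ll\mathcal L(X\mid Y)\ll\gamma_{M(Y)}.$$

The same is true with $Y$ and $Y'$ exchanged, so $M(Y)\equiv M(Y')$ almost surely. Thus $M(Y)\equiv\Lambda_{X,Y'_{\le n}}(Z)$ with probability at least $1-6\delta$. The joint law of $(X,Y,Y'_{\le n})$ is within $2\varepsilon_n$ of the law under which $Y'_{\le n}$ and $Y$ are conditionally independent given $X$. Therefore

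$$\mathbb E\,\sup_\Lambda\Pr(M(Y)\equiv\Lambda(Z)\mid X)\ge1-7\delta,$$

where the supremum is over bounded affine maps. Since $\delta$ is arbitrary, the supremum equals one almost surely.

The supremum is attained. Two maps with conditional probability above $1/2$ agree modulo $\ell^2$ on a set of positive $\gamma$-measure. They then agree modulo $\ell^2$ almost everywhere, because a Borel linear subspace has measure zero or one under a Gaussian law. This gives $A(X)$ and $a(X)$. By symmetry we also obtain $B(Y)$ and $b(Y)$.

Finally, the tails of a square summable sequence tend to zero. So $e(F^S,A(X)_{SS})$ and $e(G^S,B(Y)_{SS}^T)$ tend to zero in probability as $n\to\infty$, uniformly in $n'$. By (5) and (16), for large $n$ and all $n'$,

$$\Pr(\|(A(X)-B(Y))_{SS}\|_2\le1)\ge1-3\delta.$$

Let $n'\to\infty$. The first $n$ rows and columns of a bounded matrix are square summable, and $\delta$ is arbitrary, so $\|A(X)-B(Y)\|_2<\infty$ almost surely. □

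No mixing condition has been used so far. Suppose now that the maximal correlation of $X$ and $Y$ is less than one. Equivalently, for some $\kappa<\infty$ and all square integrable complex $f_1,f_2$,

$$\operatorname{Var}f_1(X)\le\kappa\,\mathbb E|f_1(X)-f_2(Y)|^2,\tag{17}$$

and the same holds with $X$ and $Y$ exchanged.

LEMMA 5. *Suppose* (17) *holds and $\Phi(X)\equiv\Psi(Y)$ almost surely, for measurable sequence-valued maps $\Phi$ and $\Psi$. Then $\Phi(X)\equiv c$ almost surely for a constant sequence $c$.*

PROOF. Let $X^*$ be an independent copy of $X$ and let $S=(n,n']$. Apply (17) to $e^{i\langle\xi,\Phi_S\rangle}$ and $e^{i\langle\xi,\Psi_S\rangle}$, and average over a standard normal $\xi$. This gives

$$\mathbb E\big(1-e^{-|\Phi_S(X)-\Phi_S(X^*)|^2/2}\big)\le2\kappa\,\mathbb E\big(1-e^{-|\Phi_S(X)-\Psi_S(Y)|^2/2}\big).$$

Letting $n'\to\infty$ and then $n\to\infty$ shows that $\Phi(X)\equiv\Phi(X^*)$ almost surely. Now fix a typical value of $X^*$. □

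Call a matrix *locally finite* if each row and column has finitely many nonzero entries. Such a matrix and its transpose act on all of $\mathbb R^\infty$.

THEOREM 6. *Suppose* (15) *holds and the maximal correlation of $X$ and $Y$ is less than one. Then there are a locally finite matrix $A$ with $\|A\|<1$ and sequences $a,b$ such that almost surely*

$$M(Y)\equiv AY+a,\qquad m(X)\equiv A^TX+b.\tag{18}$$

*Moreover, the law of $(X,Y)$ is absolutely continuous with respect to a Gaussian measure with covariance $K^{-1}$, where*

$$K=\begin{pmatrix}I&-A\\-A^T&I\end{pmatrix}.$$

PROOF. Apply Lemma 5 to the entries of the matrices in Lemma 4. It gives a constant bounded matrix $A$ whose differences from $A(X)$ and $B(Y)$ are Hilbert–Schmidt. Deleting sufficiently distant entries from each row and column is a Hilbert–Schmidt change, so $A$ may be taken locally finite. A Hilbert–Schmidt matrix maps $\gamma$-almost every sequence into $\ell^2$. Hence

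$$M(Y)-AY\equiv a(X)-Am(X).$$

Lemma 5 now gives the first relation in (18), and the second follows in the same way. Replace $M$ and $m$ by these affine maps, and redefine $\Xi$, $Z$ and $\varepsilon_n$ accordingly. Condition (15) is unchanged.

*The norm of $A$.* For finitely supported $w$, let $\psi_X(w)=|\mathbb Ee^{i\langle w,X\rangle}|$, and define $\psi_Y$ similarly. By (17), and since $\mathcal L(\Xi)\ll\gamma$,

$$1-\psi_X(w)^2\le\kappa\,\mathbb E|e^{i\langle w,\Xi\rangle}-1|^2\to0\quad\text{as }|w|\to0.\tag{19}$$

If $w$ is supported beyond $n$, then also

$$\psi_X(w)\le e^{-|w|^2/2}\psi_Y(A^Tw)+2\varepsilon_n.$$

Both relations have counterparts for $Y$. Fix $k$ and iterate the last inequality $k$ times. Since $A$ is locally finite,

$$\psi_X(w)\le\exp\Big(-\tfrac12\sum_{j<k}\langle w,(AA^T)^jw\rangle\Big)+o(1)$$

as the support of $w$ moves to infinity.

Suppose there were such a sequence of vectors with $\liminf|A^Tw|/|w|\ge1$. By (19) we may scale them to a common length $l>0$ for which $\psi_X(w)\ge1/2$. Jensen's inequality would then give $1/2\le e^{-kl^2/2}$ for every $k$, which is impossible. So deleting finitely many rows of $A$ makes $\|A\|<1$. This changes $AY$ and $A^TX$ in finitely many coordinates and preserves (18). Make this change, and redefine $\Xi$, $Z$ and $\varepsilon_n$ again.

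*Centering.* Write $U=(X,Y)$, $c=(a,b)$, $T=I-K$ and $\zeta=(\Xi,Z)=KU-c$. The functional $\langle w,\zeta\rangle$ extends to all square summable $w$ and is continuous in probability. For finitely supported $w$,

$$\langle w,U\rangle=\langle T^kw,U\rangle+\sum_{j<k}\langle T^jw,\zeta+c\rangle.$$

By (19), the first term on the right differs from its median by a quantity tending to zero in probability as $k\to\infty$. Hence $\langle w,U\rangle-\langle K^{-1}w,\zeta\rangle$ is almost surely constant. Being linear in $w$, the constant equals $\langle w,u_0\rangle$ for a sequence $u_0$. Taking $w$ to be a column of $K$ shows that $Ku_0=c$. After subtracting $u_0$ from $U$ we have $\zeta=KU$, and

$$\langle w,U\rangle\to0\ \text{ in probability as }|w|\to0.\tag{20}$$

*Absolute continuity.* Let $S=(n,n']$, and condition on $U_{S^c}=(X_{S^c},Y_{S^c})$. Let $\lambda$ be the law of $U_S$ that would make $\zeta_S$ normal with mean zero and covariance $K_{SS}$. It is Gaussian with precision $K_{SS}$, and its conditionals are $N((AY)_S,I)$ and $N((A^TX)_S,I)$. The maximal correlation of a Gaussian pair is its largest canonical correlation [Gebelein (1941)], which here is $\|A_{SS}\|\le\|A\|$.

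Let $\varphi$ be the density with respect to $\lambda$ of the true conditional law of $U_S$. Let $\varphi_1$ and $\varphi_2$ be its conditional expectations under $\lambda$ given $X_S$ and $Y_S$, respectively. The quantity

$$\omega=\|\varphi-\varphi_1\|_{L^1(\lambda)}+\|\varphi-\varphi_2\|_{L^1(\lambda)}$$

has mean at most $4\varepsilon_n$. Since $\int(\sqrt{\varphi_1}-\sqrt{\varphi_2})^2d\lambda\le\omega$, we have $\operatorname{Var}_\lambda\sqrt{\varphi_1}\le\omega/(1-\|A\|^2)$. Hence

$$\|\varphi-1\|_{L^1(\lambda)}\le\omega+\big(8\omega/(1-\|A\|^2)\big)^{1/2}.$$

Average over $U_{S^c}$ and let $n'\to\infty$. This shows that the law of $(U_{\le n},\zeta_{>n})$ is within $O(\sqrt{\varepsilon_n})$ in total variation of

$$\mathcal L(U_{\le n})\otimes N(0,K_{>n,>n}).\tag{21}$$

Let $\Gamma=N(0,K^{-1})$. Under $\Gamma$, the vector $U_{\le n}$ has a positive density and is independent of $\zeta_{>n}$, which has law $N(0,K_{>n,>n})$. The true law of $U_{\le n}$ has a density by (15). So (21) is absolutely continuous with respect to the $\Gamma$-law of $(U_{\le n},\zeta_{>n})$.

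The coordinate vectors with index at most $n$ and the columns of $K$ with index beyond $n$ span a dense subspace, because $K$ is positive definite. Property (20) holds under both the true law and $\Gamma$. It follows that a single Borel map recovers $U$ from $(U_{\le n},\zeta_{>n})$ almost surely under both laws. So every $\Gamma$-null set has probability $O(\sqrt{\varepsilon_n})$ for all $n$, and hence probability zero. □

One consequence is that Bhattacharyya's characterization is stable uniformly in the dimension.

COROLLARY 7. *For $\rho<1$ and $\delta>0$ there is an $\varepsilon>0$ with the following property. Let $(X,Y)$ have a density on $\mathbb R^d\times\mathbb R^d$ and maximal correlation at most $\rho$. Suppose each conditional law is, on average, within $\varepsilon$ in total variation of a normal law with identity covariance. Then the joint law is within $\delta$ of a normal law.*

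PROOF. Otherwise take independent counterexamples with $\varepsilon=2^{-k}$, $k\ge1$, and concatenate them. Kakutani's theorem on product measures gives (15). The maximal correlation of independent pairs taken together is the supremum of their maximal correlations [Witsenhausen (1975)]. So Theorem 6 applies.

The tail sigma algebra of the resulting Gaussian measure is trivial, since $\zeta_{\le n}$ is independent of $U_{>n}$ and $\zeta$ determines $U$. By reverse martingale convergence, the distance between the true and Gaussian laws of $U_{>n}$ tends to zero. This contradicts the choice of the counterexamples. □

**4. Gaussian proposals.** The main result allows any proposal that is absolutely continuous with respect to one of the form (2), and any acceptance probability that gives detailed balance.

THEOREM 8. *Let $E$ be an infinite-dimensional separable Fréchet space, $\gamma$ a centered Gaussian measure on $E$ with full support, and $m:E\to E$ a Borel map. Suppose $Q(x,\cdot)\ll\gamma(\cdot-m(x))$ for $\pi$-almost all $x$, where $\pi$ is not a point mass. If the kernel* (1) *is reversible with respect to $\pi$ and has a spectral gap, then*

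$$\pi\ll\Gamma_1+\Gamma_2$$

*for two Gaussian measures $\Gamma_1,\Gamma_2$ on $E$. One Gaussian measure suffices unless there is a set that almost every accepted move either enters or leaves.*

PROOF. Choose a sequence of continuous linear functionals that separates points, and orthonormalize it in $L^2(\gamma)$. This identifies $E$ with a Borel linear subspace of $\mathbb R^\infty$ and $\gamma$ with the standard product measure. A Gaussian measure on $\mathbb R^\infty$ that charges this subspace is concentrated on it. It is then Gaussian on $E$, since the sum and difference of two independent copies are independent. So we may assume $E=\mathbb R^\infty$.

Reversibility means that $\eta(dx,dy)=\pi(dx)Q(x,dy)\alpha(x,y)$ is symmetric [Tierney (1998), equation (3)]. Since $\pi$ is not a point mass, (3) shows that $\eta\ne0$. Applied to the indicator of the set where the acceptance rate vanishes, (3) shows that this set is null.

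Let $(X,Y)$ have law $\eta/\eta(E\times E)$. Then $\mathcal L(X)$ is equivalent to $\pi$, and (15) holds with $M=m$. Since $\mathcal L(X)\le\pi/\eta(E\times E)$, inequality (3) gives

$$\operatorname{Var}f(X)\le C\,\mathbb E(f(X)-f(Y))^2.\tag{22}$$

Consider the self-adjoint operator $f\mapsto\mathbb E(f(Y)\mid X=\cdot)$. If $-1$ is not in its spectrum, then (22) shows that the maximal correlation is less than one. Theorem 6 then gives a single Gaussian measure that dominates $\pi$.

Otherwise there are unit vectors $f_k$ with $f_k(X)+f_k(Y)\to0$ in $L^2$. By (22), $|f_k|\to1$ in $L^2$. So the signs $s_k$ of the $f_k$ satisfy $\Pr(s_k(X)=s_k(Y))\to0$. By (22) again, $\operatorname{Var}(s_ks_l)\to0$ as $k,l\to\infty$. After changes of sign the $s_k$ therefore converge to a function $s$ with values $\pm1$ and $s(X)=-s(Y)$ almost surely.

Condition on $s(X)=1$, which preserves (15). Apply (22) to the function equal to $f_1$ on $\{s=1\}$ and to $f_2$ on $\{s=-1\}$. This gives (17) for the conditioned pair, with $\kappa=2C$. By Theorem 6 each of its two marginals is dominated by a Gaussian measure. Their sum is equivalent to $\pi$. □

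By (18) the proposal is restricted as well. In the coordinates used in the proof, and on each of at most two pieces of the space, $m$ differs from an affine contraction by an $\ell^2$-valued map.

COROLLARY 9. *Let $E$ and $Q$ be as in Theorem 8. Suppose $\pi\ll\pi_0$, and suppose some sequence of continuous linear functionals $l_k$ is independent and identically distributed under $\pi_0$, with a law that is neither normal nor degenerate. Then no $\pi$-reversible kernel* (1) *has a spectral gap.*

PROOF. It suffices to show that $\pi_0$ is singular with respect to every Gaussian measure $\Gamma$. If the means or variances of the $l_k$ under $\Gamma$ are unbounded, then $|l_k|\to\infty$ along a subsequence, $\Gamma$-almost surely. This event is $\pi_0$-null.

Otherwise pass to a subsequence along which the means converge and $l_k$ converges weakly in $L^2(\Gamma)$ to some $V$. We may assume that the variances of the Gaussian variables $l_k-V$ converge to some $\sigma^2$, and that the covariance of distinct terms $j,k$ is at most $1/\max\{j,k\}$ in absolute value. Then

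$$\frac1n\sum_{k\le n}e^{itl_k}\to e^{itV-\sigma^2t^2/2}$$

in $\Gamma$-probability. Under $\pi_0$ the limit is the characteristic function of $l_1$. If the two measures were not singular, the limits would agree at some point for all rational $t$. Then $l_1$ would be normal or degenerate under $\pi_0$. □

This covers posteriors dominated by uniform series priors or by non-Gaussian Besov priors [Lassas, Saksman and Siltanen (2009)], whatever the likelihood.

The following examples on $\mathbb R^\infty$ show the role of the hypotheses. In the last three the target is singular with respect to every Gaussian measure, by the preceding proof.

1. *Two Gaussian measures can be needed.* Let $\pi=(\gamma_a+\gamma_{-a})/2$ with $a\notin\ell^2$. From each component propose an independent draw from the other, and always accept. This kernel has a spectral gap. Two Gaussian measures are either equivalent or singular, so no single one dominates $\pi$.

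2. *A positive acceptance rate is not enough.* Let $\pi$ be the product of the uniform laws on $[0,2^i]$ and let $m(x)=x$. Accepting exactly when the candidate lies in the box gives a reversible kernel with positive mean acceptance rate.

3. *Reversibility is needed.* Let $\pi$ be the infinite product of the equal mixture of $N(-1,1)$ and $N(1,1)$, and let $m(x)_i=\operatorname{sign}x_i$. Then $Q(x,\cdot)=\gamma_{m(x)}$ leaves $\pi$ invariant. The maximal correlation of successive states is less than one in a single coordinate, and hence in the product. So $Q$ satisfies (3).

4. *The covariance cannot vary freely with the state.* The symmetric density proportional to $\exp(-x^2-y^2-x^2y^2)$ has normal conditionals and nonnormal marginals [Bhattacharyya (1943), Gelman and Meng (1991)]. Its conditional expectation operator is Hilbert–Schmidt with a positive kernel, so its maximal correlation is less than one. The infinite product of its conditionals is a reversible Gaussian kernel with a spectral gap.

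**5. Mixtures of Gaussian proposals.** Tierney (1998) compared two ways of combining proposals: mixing the Metropolis–Hastings kernels, and forming one kernel from the mixed proposal. Either way escapes Theorem 8.

PROPOSITION 10. *There are a distribution $\pi$ on $\mathbb R^\infty$, singular with respect to every Gaussian measure, and three proposals $Q_k(x,\cdot)=\gamma_{m_k(x)}$ for which both constructions give a reversible kernel with a spectral gap.*

PROOF. Identify the positive integers with the group freely generated by three involutions. Its generators act by translation on sign sequences $\sigma$, giving involutions $T_1,T_2,T_3$ that preserve the uniform product measure. The group permutes the nonconstant Walsh functions with finite stabilizers. So on functions with mean zero, the norm of $(T_1+T_2+T_3)/3$ is at most its norm in the regular representation, which is $2\sqrt2/3$ [Kesten (1959)].

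Let $D=\{z:|z_i|<i\text{ for all }i\}$, a set of positive $\gamma$-measure. Let $\pi$ be the law of $x_i=i\sigma_i+z_i$, where $\sigma$ is uniform and $z$ is independent with law $\gamma(\cdot\mid D)$. Then $\sigma$ is the sign sequence of $x$. Put $m_k(x)_i=i(T_k\sigma)_i$, and accept a candidate from $Q_k$ exactly when its noise lies in $D$.

Each of these kernels is reversible. With probability $\gamma(D)$ their equal mixture applies a random $T_k$ to $\sigma$ and draws a new independent $z$, and otherwise it does not move. It therefore has a spectral gap. The maximal Metropolis–Hastings kernel for the mixed proposal dominates this mixture off the diagonal [Tierney (1998), Proposition 5], so it has a gap too. Finally, $x_i/i-\sigma_i\to0$ almost surely, so the argument in Corollary 9 shows that $\pi$ is singular with respect to every Gaussian measure. □

Theorem 8 has limits that matter in applications. It concerns a kernel defined on the infinite-dimensional space itself, and it gives no rate at which the gaps of finite-dimensional approximations deteriorate. It does not exclude finite asymptotic variances for particular functions. It also depends on the linear structure in which the noise is added. A nonlinear change of variables can turn a non-Gaussian prior into a Gaussian one, as in Chen, Dunlop, Papaspiliopoulos and Stuart (2018). Corollary 9 shows that, for the priors it covers, no choice of proposal mean or fixed nondegenerate noise covariance can take the place of such a step.
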